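\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bh}{\mathcal{B}_h}
\newcommand{\BT}{\mathcal{B}_T}
\newcommand{\Ran}{\operatorname{Ran}}
\allowdisplaybreaks

\begin{document}

\title[Controllability by adapted controls]
{Controllability by adapted controls of impulsive neutral equations
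with infinite delay driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study exact controllability of impulsive neutral evolution equations with an analytic semigroup, infinite delay, Lipschitz drift and neutral terms, and additive fractional noise of Hurst index $H>1/2$. The usual fixed-point theorems require small coefficients and use controls that depend on the future of the noise. Assume that the linear part is exactly controllable, which forces a bounded generator, and that the nonlinear terms satisfy a scaling condition at the final time. We prove that an explicit integral condition on the noise is then necessary and sufficient for controllability by adapted controls of finite energy. If it holds, we find all reachable square-integrable random states. If it fails, each point is hit with probability zero. The scaling condition admits arbitrarily large drifts of cascade form, and it cannot be replaced by smallness of the Lipschitz constants. We also find the reachable points for unbounded generators, provided that the control operator is onto, the neutral term has Lipschitz constant below $1/2$ in the recent past, and the noise satisfies a weighted integrability condition. In both results the impulses need only be measurable and of linear growth.

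\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 60G22, 60H20, 35R10.

\section{Introduction}

A system is exactly controllable if a suitable input takes it from any initial state to any prescribed final state. For a stochastic system the input should also be adapted, since a controller can use only the part of the noise that has already occurred. We study this problem for
\begin{equation}\label{eq1}
\begin{cases}
d[x(t)-g(t,x_t)]=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t), & t\in[0,T],\\
\Delta x|_{t=t_k}=I_k(x(t_k^-)), & k=1,\dots,m,\\
x(t)=\varphi(t), & t\le0.
\end{cases}
\end{equation}
The state, the control and the noise take values in real separable Hilbert spaces $X$, $U$ and $Y$. The operator $A$ generates an analytic semigroup $S(t)$, the operator $B:U\to X$ is bounded, and $B^H$ is a fractional Brownian motion (fBm) with $1/2<H<1$. We write $x_t=x(t+\cdot)$ for the history, and $0<t_1<\dots<t_m<T$ are fixed.

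Lakhel \cite[Theorem 3.4]{lak16} states that \eqref{eq1} is controllable if the linear deterministic part is exactly controllable, the impulses are bounded and Lipschitz, and $f,g$ are Lipschitz with
\begin{equation}\label{small}
56\,l^2(1+8MM_bM_wT^2)\Big\{\Big(c_1^2+\frac{(M_{1-\beta}T^\beta)^2}{2\beta-1}\Big)M_g+MT^2M_f\Big\}<1 .
\end{equation}
Here $M_f,M_g$ are the squared Lipschitz constants, and the other constants depend on the linear part and the phase space. The fixed-point approach has since been applied to integro-differential equations and to rougher noise \cite{lak18,bm,ram}. For approximate controllability see \cite{ahmed,caofu}.

This theorem has three limitations. First, $f$ and $g$ must be small. Second, the control at every time contains $\int_0^TS(T-s)\sigma(s)\,dB^H(s)$, so it is not adapted. Third, the hypotheses force $A$ to be bounded, and the proof uses compactness of $S(t)$, which then forces $\dim X<\infty$. Obstructions of this last kind are known \cite{trig,pierri}. Our results address the three points as follows.

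\begin{enumerate}
\item Suppose that the linear part is exactly controllable. We measure $f$ and $g$ near time $T$ by a number $\Lambda$, defined through norms $|\cdot|_\tau$ that reflect the cost of steering in time $\tau$. It vanishes for several classes of arbitrarily large nonlinearities. If $\Lambda$ is below a positive threshold, then \eqref{eq1} is controllable by adapted controls \emph{if and only if}
\[
\int_0^T\E\Big|\int_{T-\tau}^T\sigma(s)\,dB^H(s)\Big|_\tau^2\,\frac{d\tau}{\tau^2}<\infty
\]
(Theorem \ref{th1}). In finite dimension, with constant $\sigma$, this says that the noise acts only in the range of $B$.
\item If $B$ is onto, \eqref{small} can be deleted from the theorem of \cite{lak16}. Unbounded generators are then allowed too: under a local bound on $g$ and a weighted condition on $\sigma$, adapted controls reach exactly the points that the linear deterministic system reaches from zero (Theorem \ref{th2}). For unbounded $A$ we do not claim that this condition on $\sigma$ is necessary.
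\item In (1), the condition on $\Lambda$ cannot be replaced by \eqref{small}. Moreover the theorem of \cite{lak16} is false in infinite dimension as stated (Section \ref{counter}). Proposition \ref{fin} recovers its finite-dimensional case.
\end{enumerate}

Several ideas come from earlier work. The representation of random variables as time integrals of adapted processes was studied by L\"u, Yong and Zhang \cite{lyz} and characterized by Biagini and \v{Z}itkovi\'c \cite{bz}. For the equation $dx=u\,dt$, our description of the reachable random states is an integrated form of the square-integrable criterion in \cite{bz}. L\"u and Wang \cite{luwang} classify adapted controllability for finite-dimensional linear systems with multiplicative Brownian noise. They build controls on intervals accumulating at $T$, as does Bashirov \cite{bash} for deterministic semilinear systems, and we use this device too. The norms $|\cdot|_\tau$ express Seidman's scaling of fast controls \cite{seid}. The use of triangular structure in place of smallness is classical in deterministic control, see \cite{kps}. To our knowledge, the criterion in (1) and the construction of adapted exact controls for \eqref{eq1} are new.

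Section 2 contains the estimates for Wiener integrals and for the linear system. Section 3 states and proves the controllability theorems. Section 4 gives examples and counterexamples.

\section{Preliminaries}

We refer to \cite{nualart} for fBm and to \cite{pazy} for semigroups. The letter $C$ denotes constants depending on the data but not on the small parameter $\tau$. Constants $C_H$ depend only on $H$.

Let $h:(-\infty,0]\to(0,\infty)$ be continuous with $l=\int_{-\infty}^0h(s)\,ds<\infty$. The phase space $\Bh$ is the Banach space of locally bounded Borel functions $\psi:(-\infty,0]\to X$ with
\[
\|\psi\|_{\Bh}=\int_{-\infty}^0h(t)\sup_{t\le s\le0}\|\psi(s)\|\,dt<\infty .
\]
A function on $[0,T]$ is called piecewise continuous if it is continuous except at the $t_k$, where it is left-continuous and has right limits. Let $\BT$ be the Banach space of functions $x:(-\infty,T]\to X$ that are piecewise continuous on $[0,T]$ and have $x_0\in\Bh$. Its norm is $\|x_0\|_{\Bh}+\|x\|_\infty$, where $\|x\|_\infty=\sup_{[0,T]}\|x\|$. We have
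\[
l\|x(t)\|\le\|x_t\|_{\Bh}\le\|x_0\|_{\Bh}+l\sup_{0\le s\le t}\|x(s)\| .
\]
We write $\mathcal C_0$ for the space of continuous $\zeta:[0,T]\to X$ with $\zeta(0)=0$.

On a complete probability space let $B^H=\sum_i\sqrt{\lambda_i}\,\beta_i^He_i$. Here $(e_i)$ is an orthonormal basis of $Y$, $\lambda_i\ge0$, $\sum\lambda_i<\infty$, and the $\beta^H_i$ are independent real fBm's. The space $\LL_2^0$ of noise coefficients has the norm $\|\psi\|_{\LL_2^0}^2=\sum_i\lambda_i\|\psi e_i\|^2$. An \emph{initial datum} is a strongly measurable $\varphi\in L^2(\Omega;\Bh)$ independent of $B^H$. The $\sigma$-field $\F_t$ is generated by $\varphi$, by $B^H(s)$ for $s\le t$, and by the null sets. By continuity of $B^H$, the fields $\F_t$ with $t<T$ generate $\F_T$.

For $\phi\in L^2(0,T)$, extended by zero, the variance of $\int\phi\,d\beta_i^H$ is
\begin{equation}\label{iso}
\|\phi\|_\HH^2=H(2H-1)\iint\phi(s)\phi(t)|t-s|^{2H-2}\,ds\,dt
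=C_H\int_\R|\xi|^{1-2H}|\widehat\phi(\xi)|^2\,d\xi .
\end{equation}
For $\psi\in L^2(0,T;\LL_2^0)$ and an orthonormal basis $(e'_j)$ of $X$, the first expression in \eqref{iso} and the Hardy--Littlewood--Sobolev inequality give
\begin{equation}\label{hls}
\E\Big\|\int_0^T\psi\,dB^H\Big\|^2=\sum_{i,j}\lambda_i\|\langle\psi e_i,e'_j\rangle\|_\HH^2
\le C_H\|\psi\|^2_{L^{1/H}(0,T;\LL_2^0)} .
\end{equation}
A centred Gaussian vector $Z$ in a Hilbert space satisfies $\E\|Z\|^p\le C_p(\E\|Z\|^2)^{p/2}$, with $C_4=3$. Hence Kolmogorov's criterion takes the following form.

\smallskip
\noindent(G) \emph{Let $Z$ be a centred Gaussian process on $[a,b]$ with values in a Hilbert space. Suppose that $Z(a)=0$ and $\E\|Z(t)-Z(s)\|^2\le K(|t-s|/(b-a))^\eta$ for some $\eta>0$. Then $Z$ has a continuous version, and $\E\sup\|Z\|^2\le C_\eta K$.}
\smallskip

An upper bound such as \eqref{hls} is not enough for a necessary and sufficient condition. We need to compare the supremum of a Wiener integral with the unpredictable part of its final value.

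\begin{lemma}\label{lem1}
Let $\psi\in L^2(0,T;\LL_2^0)$, $0\le r<T$ and $\mathsf M(t)=\int_r^t\psi\,dB^H$. For every equivalent Hilbert norm $|\cdot|$ on $X$,
\[
\E\sup_{r\le t\le T}|\mathsf M(t)|^2\le C_H\,\E|\mathsf M(T)|^2,\qquad
\E|\mathsf M(T)|^2\le C_H\,\E\big|\mathsf M(T)-\E[\mathsf M(T)\mid\F_r]\big|^2 .
\]
\end{lemma}

\begin{proof}
We first show that, for finitely many disjoint intervals $J_i\subset[0,T]$,
\begin{equation}\label{super}
\sum_i\|\phi1_{J_i}\|_\HH^2\le C_H\|\phi\|_\HH^2 .
\end{equation}
Localization inequalities of this type are known for Sobolev norms, see \cite{amt}. Put $\alpha=H-\frac12$ and $\|\chi\|_*^2=\iint_{\R^2}|\chi(t)-\chi(s)|^2|t-s|^{-1-2\alpha}ds\,dt$ for $\chi\in W^{\alpha,2}(\R)$. This is a constant multiple of $\int|\xi|^{2\alpha}|\widehat\chi|^2d\xi$. So by \eqref{iso}, $\|\cdot\|_\HH$ is a constant multiple of the norm dual to $\|\cdot\|_*$. Since $0<\alpha<\frac12$, the fractional Hardy inequality \cite{herbst} gives
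\[
\int_\R|\chi(t)|^2|t-a|^{-2\alpha}dt\le C_H\|\chi\|_*^2\qquad(a\in\R).
\]
Let $\chi=\sum_i1_{J_i}\chi_i$ with $\chi_i\in W^{\alpha,2}(\R)$. Separate the pairs $(s,t)$ lying in the same $J_i$ from the others, and apply Hardy's inequality at both ends of each $J_i$. This yields
\[
\|\chi\|_*^2\le\sum_i\|\chi_i\|_*^2+4\sum_i\int_{J_i}|\chi_i(t)|^2\int_{\R\setminus J_i}\frac{ds}{|t-s|^{1+2\alpha}}\,dt
\le C_H\sum_i\|\chi_i\|_*^2 .
\]
Thus $\sum_i\int\phi1_{J_i}\chi_i=\int\phi\chi\le C_H\|\phi\|_\HH(\sum_i\|\chi_i\|_*^2)^{1/2}$. Taking the supremum over $(\chi_i)$ proves \eqref{super}.

By \eqref{hls} and (G), $\mathsf M$ has a continuous version. Fix $r=s_0<\dots<s_p=T$. Let $\theta_i$ be the maximum, over partitions of $[r,s_i]$ by these points, of the sum of the second moments of the increments of $\mathsf M$ in the norm $|\cdot|$. Then
\[
\E|\mathsf M(s_j)-\mathsf M(s_i)|^2\le\theta_j-\theta_i\quad(i\le j),\qquad \theta_p\le C_H\E|\mathsf M(T)|^2 .
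\]
The second bound follows from \eqref{super} and the identity in \eqref{hls}, written in a basis orthonormal for $|\cdot|$. Set $Z(\theta_i)=\mathsf M(s_i)$ and interpolate linearly. Then $\E|Z(\theta)-Z(\theta')|^2\le9|\theta-\theta'|$, and (G) gives $\E\max_i|\mathsf M(s_i)|^2\le C\theta_p$ with an absolute constant. Refining the points proves the first inequality.

For the second, we may treat each coordinate and each $\beta_i^H$ separately, because $\varphi$ and the $\beta_i^H$ are independent. Gaussian conditioning is an orthogonal projection. So the conditional variance of $\int_r^T\phi\,d\beta_i^H$ is the infimum of $\|\phi1_{(r,T]}-\chi\|_\HH^2$ over step functions $\chi$ on $[0,r]$. By \eqref{super} this is at least $C_H^{-1}\|\phi1_{(r,T]}\|^2_\HH$.
\end{proof}

Fix $\omega$ larger than the growth bound of $S$. Let $X_\gamma=D((\omega-A)^\gamma)$, with norm $\|y\|_\gamma=\|(\omega-A)^\gamma y\|$. For $0<t\le T$ and $0\le\gamma\le\beta\le1$ one has \cite[Section 2.6]{pazy}
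\begin{equation}\label{ana}
\begin{gathered}
\|S(t)y\|_\gamma\le Ct^{-\gamma}\|y\|,\qquad
\|AS(t)y\|_\gamma\le Ct^{\beta-\gamma-1}\|y\|_\beta,\\
\|S(t)y-y\|\le Ct^\gamma\|y\|_\gamma .
\end{gathered}
\end{equation}
For $u\in L^2(0,T;U)$, $\sigma\in L^2(0,T;\LL_2^0)$ and $0\le a<b\le T$, put
\begin{gather*}
\LL u(t)=\int_0^tS(t-s)Bu(s)\,ds,\qquad Wu=\LL u(T),\\
N_{a,b}(t)=\int_0^tS(t-s)1_{[a,b]}(s)\sigma(s)\,dB^H(s),\qquad N=N_{0,T}.
\end{gather*}

\begin{lemma}\label{lem2}
The process $N_{a,b}$ has a continuous version, and
\[
\E\|N_{a,b}\|_\infty^2\le C(b-a)^{2H-1}\int_a^b\|\sigma(s)\|^2_{\LL_2^0}\,ds .
\]
\end{lemma}

\begin{proof}
Fix $0<\eta<H-\frac12$. By \eqref{ana}, $\|S(t+\delta)-S(t)\|\le C\delta^\eta t^{-\eta}$. For $a\le t<t+\delta\le b$, \eqref{hls} and H\"older's inequality give
\[
\E\|N_{a,b}(t+\delta)-N_{a,b}(t)\|^2\le C\big(\delta^{2\eta}(b-a)^{2H-1-2\eta}+\delta^{2H-1}\big)\int_a^b\|\sigma(s)\|^2_{\LL_2^0}\,ds .
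\]
Apply (G) on $[a,b]$. For $t\ge b$ use $N_{a,b}(t)=S(t-b)N_{a,b}(b)$.
\end{proof}

The next lemma is essentially known \cite{pierri,korrab}. We include its short proof.

\begin{lemma}\label{lem3}
If $W$ is onto, then $A$ is bounded and $X=BU+ABU+\dots+A^nBU$ for some $n\ge0$.
\end{lemma}

\begin{proof}
By \eqref{ana}, $\Ran W\subset X_{1/4}$. So the closed operator $(\omega-A)^{1/4}$ is everywhere defined, hence bounded, and so is its fourth power. Then $W$ is the norm limit of the operators $u\mapsto\sum_{j\le n}A^jB\int_0^T\frac{(T-s)^j}{j!}u(s)\,ds$. Surjections form an open set, so one of these operators is onto.
\end{proof}

When $W$ is onto, let $n$ be the least such integer. For $0<\tau\le T$ define
\begin{equation}\label{norm}
|y|_\tau^2=\min\Big\{\sum_{j=0}^n\|u_j\|^2:\ y=\sum_{j=0}^n\tau^jA^jBu_j\Big\}.
\end{equation}
This is an equivalent Hilbert norm on $X$, and the minimizer depends linearly on $y$. Rescaling the $u_j$ shows that, for $0<\tau'\le\tau\le T$,
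\begin{equation}\label{doubling}
|y|_\tau\le|y|_{\tau'}\le(\tau/\tau')^n|y|_\tau,\qquad C^{-1}\|y\|\le|y|_\tau\le C\tau^{-n}\|y\| .
\end{equation}

\begin{lemma}\label{lem4}
Let $W$ be onto. There is $c_n$, depending only on $n$, such that the following hold for all sufficiently small $\tau$.
\begin{itemize}
\item[(i)] $|Bv|_\tau\le\|v\|$, $|\tau Ay|_\tau\le2|y|_\tau$, and $|S(t)y|_\tau\le8|y|_\tau$ for $|t|\le\tau$.
\item[(ii)] There is a linear map $R_\tau:X\to L^2(0,T;U)$ with $WR_\tau y=y$ and
\[
\|R_\tau y(t)\|\le c_n\tau^{-1}|y|_\tau\,1_{(T-\tau/2,T)}(t).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $(u_j)$ be the minimizer in \eqref{norm}. The first bound in (i) is immediate. The identity
$\tau Ay=\sum_{j=1}^n\tau^jA^jBu_{j-1}+\tau^{n+1}A^{n+1}Bu_n$ and \eqref{doubling} give $|\tau Ay|_\tau\le(1+C\tau)|y|_\tau$. This proves the second bound, and the third follows since $e^2<8$.

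Choose polynomials $\pi_j$ with $\int_0^{1/2}\frac{s^i}{i!}\pi_j(s)\,ds=\delta_{ij}$ for $0\le i,j\le n$. Put
$\widetilde Ry(t)=\tau^{-1}\sum_j\pi_j(\frac{T-t}{\tau})u_j$ on $(T-\frac\tau2,T)$, and zero elsewhere. Expanding the exponential gives $\|W\widetilde Ry-y\|\le C\tau^{n+1}|y|_\tau$. Hence $|W\widetilde Ry-y|_\tau\le\frac12|y|_\tau$ for small $\tau$, and we take $R_\tau=\widetilde R(W\widetilde R)^{-1}$.
\end{proof}

\section{Controllability Result}

For $x\in\BT$ and $0\le t\le T$ write
\[
\K x(t)=g(t,x_t)+\int_0^tAS(t-s)g(s,x_s)\,ds+\int_0^tS(t-s)f(s,x_s)\,ds .
\]
We understand \eqref{eq1}, including its jump condition, through the integral equation used in \cite{lak16}.

\begin{definition}
A mild solution of \eqref{eq1} is a process with paths in $\BT$ such that, almost surely, $x_0=\varphi$ and
\begin{equation}\label{mild}
x(t)=S(t)(\varphi(0)-g(0,\varphi))+\K x(t)+\sum_{t_k<t}S(t-t_k)I_k(x(t_k))+\zeta(t)
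\end{equation}
on $[0,T]$, where $\zeta=N+\LL u$.
\end{definition}

\begin{definition}
A control $u$ is \emph{admissible} if it is progressively measurable and $\E\int_0^T\|u\|^2dt<\infty$. A random variable $\xi$ is \emph{reachable} from $\varphi$ if $x(T)=\xi$ a.s.\ for some admissible control. The system is \emph{controllable} if every $x_1\in X$ is reachable from every initial datum. It is \emph{controllable with anticipation} if the same holds with controls in $L^2(\Omega,\F_T;L^2(0,T;U))$.
\end{definition}

The conclusion in \cite{lak16} is controllability with anticipation. We use the following hypotheses.

\begin{itemize}
\item[$(\HH.1)$] The semigroup $S$ is analytic and $B$ is bounded.
\item[$(\HH.2)$] The map $f:[0,T]\times\Bh\to X$ is Lipschitz in the history, uniformly in $t$, and $f(\cdot,0)$ is bounded. For $x\in\BT$, the function $t\mapsto f(t,x_t)$ is measurable.
\item[$(\HH.3)$] For some $\beta\in(\frac12,1)$, the map $g:[0,T]\times\Bh\to X_\beta$ is Lipschitz in the history, uniformly in $t$, and $g(\cdot,0)$ is bounded in $X_\beta$. For $x\in\BT$, the function $t\mapsto g(t,x_t)\in X$ is piecewise continuous. There are $\kappa<1$ and $\delta_0>0$ such that
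\[
\|g(t,\psi)-g(t,\chi)\|\le\kappa\sup_{[-\delta_0,0]}\|\psi-\chi\|
\quad\text{whenever }\psi=\chi\text{ on }(-\infty,-\delta_0].
\]
\item[$(\HH.4)$] The maps $I_k:X\to X$ are Borel and $\|I_k(y)\|\le C(1+\|y\|)$.
\item[$(\HH.5)$] $\sigma\in L^2(0,T;\LL_2^0)$.
\item[$(\HH.6)$] The operator $W:L^2(0,T;U)\to X$ is onto.
\end{itemize}

\begin{remark}\label{compare}
Our $f$ and $g$ are deterministic maps, applied path by path. For such maps, the mean-square Lipschitz bounds of \cite{lak16}, evaluated at deterministic histories, give ours. The inequality $\beta>\frac12$ and the time regularity of $g$ are used there implicitly. Hypothesis $(\HH.3)$ of \cite{lak16} implies $4l^2c_1^2M_g<1$, where $c_1=\|(-A)^{-\beta}\|$. It therefore gives $\kappa\le lc_1\sqrt{M_g}<\frac12$ without any use of \eqref{small}.
\end{remark}

Under $(\HH.6)$, let $\Lambda(\tau)$ be the least constant such that
\begin{multline}\label{Lambda}
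\sup_{T-\tau\le t\le T}|g(t,x_t)-g(t,y_t)|_\tau+\int_{T-\tau}^T|f(t,x_t)-f(t,y_t)|_\tau\,dt\\
\le\Lambda(\tau)\sup_{T-\tau\le t\le T}|x(t)-y(t)|_\tau
\end{multline}
for all $x,y\in\BT$ that agree up to time $T-\tau$. Put
\[
\Lambda=\limsup_{\tau\downarrow0}\Lambda(\tau),\qquad
V(\tau)=\E\Big|\int_{T-\tau}^T\sigma\,dB^H\Big|_\tau^2,\qquad
\J(\sigma)=\int_0^T\frac{V(\tau)}{\tau^2}\,d\tau .
\]
Section \ref{cascade} lists classes with $\Lambda=0$ and evaluates $\J$. Our main results are the following two theorems.

\begin{theorem}\label{th1}
Assume $(\HH.1)$--$(\HH.6)$. There is $\varepsilon_0>0$, depending only on $n$ and $H$, such that the following hold if $\Lambda<\varepsilon_0$.
\begin{itemize}
\item[(i)] The system \eqref{eq1} is controllable with anticipation.
\item[(ii)] It is controllable if and only if $\J(\sigma)<\infty$.
\item[(iii)] If $\J(\sigma)<\infty$, then for every initial datum, $\xi\in L^2(\Omega,\F_T;X)$ is reachable if and only if
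\begin{equation}\label{target}
\int_0^T\E\big|\xi-\E[\xi\mid\F_{T-\tau}]\big|_\tau^2\,\frac{d\tau}{\tau^2}<\infty .
\end{equation}
\item[(iv)] If $\J(\sigma)=\infty$, then $\PP(x(T)=x_1)=0$ for every initial datum, every $x_1\in X$ and every progressively measurable $u$ with $\int_0^T\|u\|^2dt<\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th2}
Assume $(\HH.1)$--$(\HH.5)$ with $\kappa<\frac12$, and let $B$ be onto.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{weight}
\int_0^T(T-t)^{2H-2}\|\sigma(t)\|^2_{\LL_2^0}\,dt<\infty,
\end{equation}
as is the case for bounded $\sigma$. Then, from every initial datum, a point $x_1\in X$ is reachable if and only if $x_1\in\Ran W$.
\item[(ii)] If $(\HH.6)$ holds, the system is controllable with anticipation. If also $\J(\sigma)<\infty$, it is controllable.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
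We call the settings of the two theorems Case A and Case B. The control will be a sum of corrections. Each one cancels the effect at time $T$ of a piece of noise that has already been observed. The number $\varepsilon_0$ is fixed by \eqref{eps1} and \eqref{eps2} below.

\medskip
\noindent\textbf{Step 1: the pathwise solution map.}
Let $x,y\in\BT$ agree up to time $a\ge0$, and let $\tau\le\min(\delta_0,T-a)$. By $(\HH.2)$, $(\HH.3)$ and \eqref{ana},
\begin{equation}\label{local}
\sup_{[a,a+\tau]}\|\K x-\K y\|\le(\kappa+C\tau^\beta)\sup_{[a,a+\tau]}\|x-y\| .
\end{equation}
The same hypotheses show that $\K$ is Lipschitz from $\BT$ to the piecewise continuous functions, and that
\begin{equation}\label{smooth}
x\mapsto\K x(T)\quad\text{is Lipschitz from }\BT\text{ to }X_\gamma\text{ for }0\le\gamma<\beta .
\end{equation}
Take a partition of $[0,T]$ that contains the $t_k$ and is so fine that the constant in \eqref{local} is less than $1$. On each interval $(a,a+\tau]$ of the partition, the impulse terms are determined by the earlier part of the path. So for $\zeta\in\mathcal C_0$ we can solve \eqref{mild} uniquely by the contraction principle, one interval after another. Denote the solution by $\Phi(\zeta)$.

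The Picard iteration gives three further properties. First, $\|\Phi(\zeta)\|_\infty\le C(1+\|\varphi\|_{\Bh}+\|\zeta\|_\infty)$. Second, the path up to time $t$ depends only on $\varphi$ and $\zeta|_{[0,t]}$. Third, if $\zeta$ is an $\F_r$-measurable element of $\mathcal C_0$, then $\Phi(\zeta)$ is a strongly $\F_r$-measurable element of $\BT$. The mild solution is $\Phi(N+\LL u)$.

\medskip
\noindent\textbf{Step 2: steering on a short final interval.}
In Case A put
\[
\gamma=1,\qquad\X=X,\qquad[z]_\tau=|z|_\tau,\qquad p_\tau(x)=\sup_{0\le t\le T}|x(t)|_\tau .
\]
In Case B fix $\gamma\in(\frac12,\beta)$ and put
\[
\X=X_\gamma,\qquad[z]_\tau=\|z\|+\tau^\gamma\|z\|_\gamma,\qquad p_\tau(x)=\|x\|_\infty .
\]
We claim that there are $\tau_0\in(0,T-t_m)$ and $\vartheta<1$ with the following properties for $\tau\le\tau_0$. There is a linear map $R_\tau:\X\to L^2(0,T;U)$ with $WR_\tau z=z$ and
\begin{equation}\label{P1}
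\begin{gathered}
\|R_\tau z(t)\|\le C\tau^{-\gamma}(T-t)^{\gamma-1}[z]_\tau1_{(T-\tau/2,T)}(t),\\
p_\tau(\LL R_\tau z)\le C[z]_\tau .
\end{gathered}
\end{equation}
Moreover, if $x,y\in\BT$ agree up to time $T-\tau$ and $D=\K x-\K y$, then
\begin{equation}\label{P2}
p_\tau(D)+p_\tau\big(\LL R_\tau(D(T))\big)\le\vartheta\,p_\tau(x-y),\qquad[D(T)]_\tau\le Cp_\tau(x-y).
\end{equation}

In Case A take $R_\tau$ from Lemma \ref{lem4}. Choose $\tau_0$ so small that this lemma applies and $\Lambda(\tau)\le\varepsilon_0$ for $\tau\le\tau_0$. Part (i) of the lemma and \eqref{Lambda} give
\begin{equation}\label{caseA}
p_\tau(D)\le17\varepsilon_0\,p_\tau(x-y),\qquad
p_\tau\big(\LL(u1_{(T-\tau,T]})\big)\le8\int_{T-\tau}^T\|u\|\,dt .
\end{equation}
In particular $p_\tau(\LL R_\tau z)\le4c_n|z|_\tau$. The claim follows with $\vartheta=\frac12$ provided that
\begin{equation}\label{eps1}
17(1+4c_n)\varepsilon_0\le\tfrac12 .
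\end{equation}

In Case B let $B^+$ be a bounded right inverse of $B$. Put $\theta(t)=\max\{0,1-2(T-t)/\tau\}$, $w(t)=\theta(t)S(T-t)z$ and
\begin{equation}\label{ramp}
R_\tau z=B^+(w'-Aw)=B^+\big(\theta'S(T-\cdot)z-2\theta AS(T-\cdot)z\big).
\end{equation}
Then $\LL R_\tau z=w$ and $w(T)=z$. From \eqref{ana} we get the first bound in \eqref{P1}, and also $\|w\|_\infty\le\|z\|+C\tau^\gamma\|z\|_\gamma$. By \eqref{local} and \eqref{smooth}, the bounds \eqref{P2} hold with $\vartheta=2\kappa+C\tau_0^\gamma$. This is less than $1$ for small $\tau_0$.

\medskip
\noindent\textbf{Step 3: one correction.}
Let $\tau\le\tau_0$, $x=\Phi(\zeta)$ and $d\in\X$. Let $\eta\in\mathcal C_0$ vanish on $[0,T-\tau]$, with $\eta(T)\in\X$. We claim that there is $z\in\X$ such that
\begin{equation}\label{corr}
\begin{gathered}
\Phi(\zeta+\eta+\LL R_\tau z)(T)=x(T)+d,\\
[z]_\tau\le C\big(p_\tau(\eta)+[\eta(T)]_\tau+[d]_\tau\big).
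\end{gathered}
\end{equation}
On the closed set of $y\in\BT$ that agree with $x$ up to time $T-\tau$, define
\[
z(y)=d-\eta(T)-(\K y-\K x)(T),\qquad
\Pi y=x+\K y-\K x+\eta+\LL R_\tau z(y),
\]
where the added terms are extended by zero to negative times. By \eqref{P2}, $\Pi$ is a $\vartheta$-contraction of this set for $p_\tau$. Let $y$ be its fixed point and $z=z(y)$. Since $T-\tau>t_m$, the paths $x$ and $y$ have the same impulse terms. Hence $y=\Phi(\zeta+\eta+\LL R_\tau z)$, and $y(T)=x(T)+d$ by the choice of $z$. Also
\[
(1-\vartheta)p_\tau(y-x)\le p_\tau(\Pi x-x)\le p_\tau(\eta)+C[d-\eta(T)]_\tau .
\]
With \eqref{P2} this proves \eqref{corr}. If $\zeta,\eta,d$ are random and $\F_r$-measurable, then so are the iterates $\Pi^ix$, and hence so is $z$.

Under $(\HH.6)$ the operator $A$ is bounded, so $\X=X$ in both cases. Take $\tau=\tau_0$, $\zeta=N$, $\eta=0$ and $d=x_1-\Phi(N)(T)$. The control $R_{\tau_0}z$ is square integrable and steers the system to $x_1$. This proves Theorem \ref{th1}(i) and the first assertion of Theorem \ref{th2}(ii).

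\medskip
\noindent\textbf{Step 4: the noise near the final time.}
In this step we assume $(\HH.6)$ and use the norm $p_\tau$ of Case A. The maps $f$ and $g$ play no role. For $\tau$ as in Lemma \ref{lem4} put
\[
r=T-\tau,\qquad\widetilde N=N-\E[N\mid\F_r],\qquad v(\tau)^2=\E|\widetilde N(T)|_\tau^2,
\]
where the conditional expectation is taken in $L^2(\Omega;\mathcal C_0)$. The process $\widetilde N$ is centred Gaussian, is independent of $\F_r$, and vanishes on $[0,r]$. We claim that, for a constant $K_H$ depending only on $H$,
\begin{equation}\label{noise}
V(\tau)+\E\,p_\tau(N_{r,T})^2+\E\,p_\tau(\widetilde N)^2\le K_H\min\{V(\tau),v(\tau)^2\}.
\end{equation}
Write $Z=N_{r,T}$, and let $\mathsf M(t)=\int_r^t\sigma\,dB^H$ for $t\ge r$ and $\mathsf M(t)=0$ for $t\le r$. Since $A$ is bounded,
\[
Z(t)=\mathsf M(t)+\int_r^tAZ(s)\,ds=\mathsf M(t)+\int_r^tAS(t-s)\mathsf M(s)\,ds\qquad(t\ge r).
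\]
So $p_\tau(\mathsf M)\le3p_\tau(Z)$ and $p_\tau(Z)\le17p_\tau(\mathsf M)$. Since $\widetilde N=Z-\E[Z\mid\F_r]$, we also have $\E\,p_\tau(\widetilde N)^2\le4\E\,p_\tau(Z)^2$. Thus the left side of \eqref{noise} is at most $14\,\E\,p_\tau(Z)^2$.

Lemma \ref{lem1} applied to $\mathsf M$ gives $\E\,p_\tau(Z)^2\le C_HV(\tau)$. Next,
$Z(t)=S(t-T)\int_r^tS(T-s)\sigma(s)\,dB^H(s)$. Both inequalities of Lemma \ref{lem1}, with $\psi=S(T-\cdot)\sigma$, together with Lemma \ref{lem4}(i), give $\E\,p_\tau(Z)^2\le C_Hv(\tau)^2$. This proves \eqref{noise}.

\medskip
\noindent\textbf{Step 5: construction of an admissible control.}
Put $\tau_j=2^{-j}\tau_0$, $r_j=T-\tau_j$ and $\eta_j=N_{r_j,r_{j+1}}$.

In Case A assume that $\J(\sigma)<\infty$ and that $\xi$ satisfies \eqref{target}. Put $\xi_j=\E[\xi\mid\F_{r_j}]$ and $u^0=0$. In Case B assume either \eqref{weight}, or $(\HH.6)$ and $\J(\sigma)<\infty$. Let $x_1=Wu^0$ with $u^0$ deterministic, and put $\xi=\xi_j=x_1$.

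We construct controls $u^j$ whose whole paths are $\F_{r_j}$-measurable. Given $u^j$, let
\[
\zeta^j=N_{0,r_j}+\LL u^j,\qquad x^j=\Phi(\zeta^j),\qquad d_j=\xi_{j+1}-x^j(T).
\]
Thus $x^j$ is the trajectory that would occur if the noise stopped at time $r_j$. Apply Step 3 to $\tau_j,\zeta^j,\eta_j,d_j$. It gives an $\F_{r_{j+1}}$-measurable $z_j$ such that
\[
u^{j+1}=u^j+R_{\tau_j}z_j\qquad\text{yields}\qquad x^{j+1}(T)=\xi_{j+1}.
\]
The correction $R_{\tau_j}z_j$ vanishes up to time $T-\tau_j/2=r_{j+1}$, so it is progressively measurable.

We check that Step 3 applies. From $\eta_j(T)=S(\tau_j/2)\eta_j(r_{j+1})$ we get $\eta_j(T)\in\X$ and $[\eta_j(T)]_{\tau_j}\le Cp_{\tau_j}(\eta_j)$. For $j\ge1$ we have $d_j=\xi_{j+1}-\xi_j$, which is zero in Case B. Finally $d_0\in L^2(\Omega;\X)$. This is clear in Case A. In Case B the term $Wu^0$ cancels $x_1$, and all other terms of $x^0(T)$ lie in $L^2(\Omega;X_\gamma)$ by \eqref{ana}, \eqref{smooth} and $N_{0,r_0}(T)=S(\tau_0)N(r_0)$.

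Put $b_j=\tau_j^{-1/2}[z_j]_{\tau_j}$. By \eqref{corr},
\begin{equation}\label{sum}
\sum_j\E\,b_j^2\le C\sum_j\tau_j^{-1}\big(\E\,p_{\tau_j}(\eta_j)^2+\E[d_j]_{\tau_j}^2\big).
\end{equation}
We show that this sum is finite. In Case B with \eqref{weight}, this follows from Lemma \ref{lem2}. In Case A we have $p_{\tau_j}(\eta_j)\le8p_{\tau_j}(N_{r_j,T})$. So for $j\ge1$ and $\tau\in[\tau_j,2\tau_j]$, the bounds \eqref{noise}, \eqref{doubling} and Lemma \ref{lem1} give
\[
\E\,p_{\tau_j}(\eta_j)^2\le CV(\tau_j)\le CV(\tau).
\]
For the same $j$ and $\tau$, orthogonality of martingale increments and \eqref{doubling} give
\[
\E|d_j|_{\tau_j}^2\le4^n\,\E\big|\xi-\E[\xi\mid\F_{T-\tau}]\big|_\tau^2 .
\]
Integrate both bounds against $\tau^{-2}d\tau$ over $[\tau_j,2\tau_j]$ and sum over $j$. This shows that \eqref{sum} is finite. In Case B with $(\HH.6)$ and $\J(\sigma)<\infty$ we have $n=0$. Then $|\cdot|_\tau$ does not depend on $\tau$, and the same estimate of $\eta_j$ applies.

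Since $\gamma>\frac12$, \eqref{P1} gives
\[
\int_0^T\|R_{\tau_i}z_i(t)\|\,\|R_{\tau_j}z_j(t)\|\,dt\le C\,2^{-|i-j|(\gamma-1/2)}\,b_ib_j .
\]
Hence $\int_0^T\|u^{j}-u^{i}\|^2dt\le C\sum_{i\le k<j}b_k^2$ for $i<j$. So $u^j$ converges in $L^2(\Omega\times(0,T);U)$ to an admissible control $u$.

Let $\zeta=N+\LL u$ and $x=\Phi(\zeta)$. By Lemma \ref{lem2}, $\zeta^j\to\zeta$ in $L^2(\Omega;\mathcal C_0)$. All these functions agree on $[0,r_0]$, so $x^j$ and $x$ agree up to time $r_0>t_m$. Then \eqref{P2} gives $(1-\vartheta)p_{\tau_0}(x-x^j)\le p_{\tau_0}(\zeta-\zeta^j)$. Therefore $x(T)=\lim_j\xi_j=\xi$ in $L^2(\Omega;X)$.

Deterministic targets satisfy \eqref{target}. We have thus proved the ``if'' parts of Theorem \ref{th1}(ii), (iii) and Theorem \ref{th2}(i), and the rest of Theorem \ref{th2}(ii).

\medskip
\noindent\textbf{Step 6: necessity of the conditions on the target.}
In Case B we have $X_\gamma\subset\Ran W$ by Step 2. So \eqref{mild} and \eqref{smooth} show that $x(T)-N(T)\in\Ran W$ for every control. Under \eqref{weight} the point $0$ is reachable, and hence $N(T)\in\Ran W$ a.s. It follows that $x(T)\in\Ran W$ a.s.\ for every control. This completes the proof of Theorem \ref{th2}.

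From now on we are in Case A. Let $u$ be progressively measurable with $\int_0^T\|u\|^2dt<\infty$ a.s., and let $x$ be the mild solution. Put $\mu(\tau)=\int_{T-\tau}^T\|u\|\,dt$. The classical Hardy inequality gives
\begin{equation}\label{hardy}
\int_0^T\tau^{-2}\mu(\tau)^2\,d\tau\le4\int_0^T\|u\|^2dt .
\end{equation}
For $\tau\le\tau_0$ and $r=T-\tau$ consider the $\F_r$-measurable path
\[
\bar x=\Phi\big(\E[N\mid\F_r]+\LL(u1_{[0,r]})\big).
\]
It agrees with $x$ up to time $r$, and $x-\bar x=\K x-\K\bar x+\widetilde N+\LL(u1_{(r,T]})$. By \eqref{caseA} and \eqref{eps1}, $p_\tau(x-\bar x)\le2p_\tau(\widetilde N)+16\mu(\tau)$. Using \eqref{caseA} again,
\begin{equation}\label{key}
|x(T)-\bar x(T)-\widetilde N(T)|_\tau\le34\varepsilon_0\,p_\tau(\widetilde N)+16\mu(\tau).
\end{equation}
Suppose that $u$ is admissible and $x(T)=\xi$. Conditional expectation is the best mean-square approximation, so \eqref{key} and \eqref{noise} give
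\[
\E\big|\xi-\E[\xi\mid\F_r]\big|_\tau^2\le\E|x(T)-\bar x(T)|_\tau^2\le C\big(V(\tau)+\E\mu(\tau)^2\big).
\]
If $\J(\sigma)<\infty$, then \eqref{target} follows from \eqref{hardy}. This proves Theorem \ref{th1}(iii).

\medskip
\noindent\textbf{Step 7: necessity of the condition on the noise.}
Let $u$ be as at the start of Case A in Step 6, and suppose that $\PP(x(T)=x_1)>0$. For some finite $K$ the event
\[
G=\Big\{x(T)=x_1,\ \int_0^T\|u\|^2dt\le K\Big\}
\]
has positive probability. We show that $\J(\sigma)<\infty$.

Fix $\tau\le\tau_0$ with $v=v(\tau)>0$. Since $\E|\widetilde N(T)|_\tau^4\le3v^4$, the Paley--Zygmund inequality gives $\PP(|\widetilde N(T)|_\tau\ge v/2)\ge3/16$. The law of $\widetilde N(T)$ is symmetric, and $2|y|_\tau\le|y-a|_\tau+|-y-a|_\tau$. Hence
\[
\PP\big(|\widetilde N(T)-a|_\tau\ge v/2\big)\ge3/32\qquad\text{for every }a\in X .
\]
By \eqref{noise}, $\PP(p_\tau(\widetilde N)>\sqrt{32K_H}\,v)\le1/32$. Now $\widetilde N$ is independent of $\F_r$, while $x_1-\bar x(T)$ is $\F_r$-measurable. So the event
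\[
\Gamma_\tau=\big\{|\widetilde N(T)-x_1+\bar x(T)|_\tau\ge v/2,\quad p_\tau(\widetilde N)\le\sqrt{32K_H}\,v\big\}
\]
satisfies $\PP(\Gamma_\tau\mid\F_r)\ge1/16$. Since $G\in\F_T$, martingale convergence shows that for all sufficiently small such $\tau$,
\[
\PP(\Gamma_\tau\cap G)\ge\tfrac1{16}\PP(G)-\E\big|1_G-\PP(G\mid\F_r)\big|\ge\tfrac1{32}\PP(G).
\]
Our second and last requirement on $\varepsilon_0$ is
\begin{equation}\label{eps2}
34\varepsilon_0\sqrt{32K_H}\le\tfrac14 .
\end{equation}
On $\Gamma_\tau\cap G$, the estimate \eqref{key} then gives $v/2\le v/4+16\mu(\tau)$, that is, $v\le64\mu(\tau)$. Together with \eqref{noise} this yields
\[
V(\tau)\le K_Hv(\tau)^2\le\frac{C}{\PP(G)}\,\E\big[1_G\,\mu(\tau)^2\big]
\]
for all small $\tau$, the case $v(\tau)=0$ being trivial. By \eqref{hardy}, the integral of the right side against $\tau^{-2}d\tau$ is at most $4CK/\PP(G)$. Since $V$ is bounded on each interval $[\tau',T]$ with $\tau'>0$, we get $\J(\sigma)<\infty$. This proves (iv) and the ``only if'' part of (ii).
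\end{proof}

For completeness we recover the finite-dimensional case of \cite[Theorem 3.4]{lak16}, by a classical argument in the manner of \cite{lukes}. This is the only case in which the compactness used in \cite{lak16} is available, because $S(t)$ is invertible by Lemma \ref{lem3}.

\begin{proposition}\label{fin}
Assume $(\HH.1)$--$(\HH.6)$, that $\dim X<\infty$, and that the $I_k$ are continuous and bounded. Suppose that $\|\K x-\K y\|_\infty\le L\|x-y\|_\infty$ whenever $x_0=y_0$. Let $W^{-1}$ be a linear right inverse of $W$, and let $\rho$ be the norm of $\LL W^{-1}:X\to\mathcal C_0$. If $(1+\rho)L<1$, the system is controllable with anticipation.
\end{proposition}

\begin{proof}
The path $x^z=\Phi(N+\LL W^{-1}z)$ is continuous in $z\in X$, by Step 1 and the continuity of the $I_k$. By \eqref{mild}, $\|x^z-\LL W^{-1}z\|_\infty\le L\|x^z\|_\infty+\Xi$ for some $\Xi\in L^2(\Omega)$ that does not depend on $z$. Hence
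\[
\|x^z(T)-z\|\le\frac{L\rho\|z\|+\Xi}{1-L},\qquad\frac{L\rho}{1-L}<1 .
\]
So $z\mapsto x_1+z-x^z(T)$ maps a ball of radius $C(\|x_1\|+\Xi)$ into itself, and has a fixed point there by Brouwer's theorem. Filippov's selection theorem gives an $\F_T$-measurable fixed point $z$. The control $W^{-1}z$ steers the system to $x_1$.
\end{proof}

In the notation of \cite{lak16} one may take $L=l\sqrt{M_g}\,(c_1+M_{1-\beta}T^\beta/\beta)+lT\sqrt{MM_f}$. Also $\rho^2\le MM_bM_wT^2$, when $M_w$ is read, as in the estimates there, as a bound on $W^{-1}$ that is uniform in time. Since $\beta^2\ge2\beta-1$, condition \eqref{small} implies $(1+\rho)^2L^2<6/56$.

\section{Examples}

\subsection{Large nonlinearities and an explicit criterion}\label{cascade}
Assume $(\HH.1)$--$(\HH.6)$. Put $X^{(j)}=BU+\dots+A^jBU$ and $X^{(-1)}=\{0\}$. If these subspaces are closed, as they are when $\dim X<\infty$, let $P_j$ be the orthogonal projection onto $X^{(j)}\ominus X^{(j-1)}$. Then
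\begin{equation}\label{flag}
C^{-1}|y|_\tau\le\sum_{j=0}^n\tau^{-j}\|P_jy\|\le C|y|_\tau .
\end{equation}
Indeed, the open mapping theorem gives $|y|_\tau\le C\tau^{-j}\|y\|$ on $X^{(j)}$. Conversely $P_jA^iB=0$ for $i<j$, so $\|P_jy\|\le C\tau^j|y|_\tau$.

We have $\Lambda=0$ whenever $f$ and $g$ are sums of Lipschitz terms of the following kinds, whatever their Lipschitz constants.
\begin{itemize}
\item[(a)] \emph{Matched drifts} $Bf_0(t,\psi)$, with $f_0$ Lipschitz into $U$. They contribute $O(\tau)$ to $\Lambda(\tau)$, since $|Bv|_\tau\le\|v\|$.
\item[(b)] \emph{Cascade drifts}: the $X^{(j)}$ are closed, and $P_jf(t,\psi)$ depends only on $t$ and $(P_j+\dots+P_n)\psi$. They contribute $O(\tau)$ by \eqref{flag}.
\item[(c)] \emph{Drifts and neutral terms with a positive delay}, that is, terms not depending on $\psi|_{(-\delta,0]}$ for some $\delta>0$. They contribute nothing for $\tau\le\delta$. More generally, by \eqref{doubling}, it is enough that the Lipschitz constant for changes of $\psi$ on $(-\tau,0]$, in the supremum norm, be $o(\tau^{n-1})$ for $f$ and $o(\tau^n)$ for $g$.
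\end{itemize}

For the noise, write $|\psi|_\tau^2=\sum_i\lambda_i|\psi e_i|_\tau^2$. By \eqref{hls} and H\"older's inequality, $V(\tau)\le C\tau^{2H-1}\int_{T-\tau}^T|\sigma(t)|_\tau^2\,dt$. Then \eqref{doubling} and Fubini's theorem give
\[
\J(\sigma)\le C\int_0^T(T-t)^{2H-2}|\sigma(t)|^2_{T-t}\,dt .
\]
Because $H>\frac12$, this is finite if $\sigma(t)=B\sigma_1(t)$ with $\sum_i\lambda_i\|\sigma_1(t)e_i\|^2$ bounded.

\begin{corollary}
In Theorem \ref{th1} let $\Lambda<\varepsilon_0$ and $\dim X<\infty$. Let $\sigma(t)=(T-t)^a\sigma_0$ with $a>-\frac12$ and $\|\sigma_0\|_{\LL_2^0}>0$. Let $d$ be the least integer such that $X^{(d)}$ contains all the vectors $\sqrt{\lambda_i}\,\sigma_0e_i$. Then \eqref{eq1} is controllable if and only if
\[
H+a>d+\tfrac12 .
\]
For constant $\sigma$ this means that $d=0$, that is, the noise acts only in the range of $B$.
\end{corollary}

\begin{proof}
Scaling in \eqref{iso} gives $V(\tau)=c\,\tau^{2H+2a}|\sigma_0|_\tau^2$ with $c>0$. By \eqref{flag}, $|\sigma_0|_\tau$ is comparable to $\tau^{-d}$. So $\J(\sigma)<\infty$ exactly when $2H+2a-2d-2>-1$.
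\end{proof}

Taking $-\frac12<a\le\frac12-H$ shows that $(\HH.5)$ does not suffice for adapted controllability, even when $B=I$ and $f=g=0$.

\subsection{A neutral heat equation}
Let $X=Y=U=L^2(0,\pi)$, let $A$ be the Dirichlet Laplacian, and let $h(s)=e^{4s}$. Consider
\begin{multline*}
d\Big[x(t)-\int_{-\infty}^te^{5(s-t)}Gx(s)\,ds\Big]\\
=\big[Ax(t)+F(x(t),x(t-1))+c\,u(t)\big]dt+\sigma(t)\,dB^H(t),
\end{multline*}
with any impulses satisfying $(\HH.4)$. Here $G:X\to X_{3/4}$ is bounded and linear, and $F:\R^2\to\R$ is Lipschitz and acts pointwise. The functions $c$ and $1/c$ belong to $L^\infty(0,\pi)$, and $\sigma$ is bounded and measurable.

Since $\|\psi(\theta)\|\le4e^{-4\theta}\|\psi\|_{\Bh}$, hypotheses $(\HH.1)$--$(\HH.5)$ hold with $\beta=\frac34$ and $\kappa=\delta_0\|G\|_{X\to X}$. This is less than $\frac12$ for small $\delta_0$. The operator $Bu=cu$ is onto.

Moreover $\Ran W=H_0^1(0,\pi)$. One inclusion follows from the bound
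\[
k^2\Big|\int_0^Te^{-k^2(T-s)}w_k(s)\,ds\Big|^2\le\tfrac12\int_0^T|w_k(s)|^2\,ds
\]
for the sine coefficients $w_k$ of $Bu$. For the other, \eqref{ramp} defines a square-integrable control for every $z\in H^1_0$, because $\int_0^\infty\|AS(t)z\|^2dt=\frac12\|z'\|^2$.

By Theorem \ref{th2}(i), the points reachable by adapted controls are exactly the elements of $H_0^1(0,\pi)$, whatever the sizes of $F$, $G$ and $T$. Note that $(\HH.6)$, which is asserted for the heat equation in \cite[Section 4]{lak16}, cannot hold for it by Lemma \ref{lem3}.

\subsection{Counterexamples}\label{counter}
Suppose that $(\HH.6)$ holds and $B$ is not onto. Take $f(t,\psi)=-A\psi(0)$, $g=0$, $\sigma=0$ and $I_k=0$. Then $x(T)\in\varphi(0)+BU$ for every control. Together with Theorem \ref{th2}(ii) and Remark \ref{compare}, this shows that \eqref{small} can be deleted for all Lipschitz drifts exactly when $B$ is onto.

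For the next two examples let $X=U\times U$, $x=(p,q)$, $A(p,q)=(0,p)$, $Bu=(u,0)$ and $f=0$. Take a measurable $b$ with $0\le b\le1$ and $b=1$ up to time $T-\delta$, and put
\[
g(t,x_t)=\Big(0,\int_0^t(b(s)-1)p(s)\,ds\Big).
\]
Between impulses the second equation is $q'=bp$. The Lipschitz constant of $g$ is $O(\delta)$, both pathwise and in mean square. To meet the requirement of \cite{lak16} that $A$ be invertible, replace $A$ by $A-\epsilon I$ and $f$ by $\epsilon\psi(0)$. This does not change the solutions. As $\epsilon\to0$, the constants $M,M_b,M_w$ stay bounded and $M_f=O(\epsilon^2)$. Choosing first $\epsilon$ and then $\delta$ small, we see that both examples satisfy all the stated hypotheses of \cite[Theorem 3.4]{lak16}, including \eqref{small}.

\smallskip
\noindent\emph{That theorem fails in infinite dimension.}
Let $U=\ell^2$, $\sigma=0$, $m=1$, $t_1=T-\delta$, and $b=0$ on $(t_1,T]$. In every infinite-dimensional normed space there is a Lipschitz retraction $\varrho$ of the closed unit ball onto the unit sphere \cite{bs}. Extend $\varrho$ by the identity outside the ball. The impulse $I_1(p,q)=(0,\varrho(q)-q)$ is bounded and Lipschitz. For every control, $\|q(T)\|=\|\varrho(q(t_1))\|\ge1$. So the origin is never reached.

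\smallskip
\noindent\emph{Condition \eqref{small} cannot replace $\Lambda<\varepsilon_0$ in Theorem \ref{th1}(ii).}
Let $U=Y=\R$, $\sigma=B$ and $I_k=0$. Then $dp=u\,dt+d\beta^H$ and $\J(\sigma)<\infty$. Put
\[
a=\frac1{1-H},\qquad\phi(t)=\exp\big(-(T-t)^{-a}\big),\qquad\ell(t)=-\frac{\phi(t)}{\phi'(t)}=\frac{(T-t)^{1+a}}a .
\]
Let $b=-\phi'$ on $(T-\delta,T]$, so that $0\le b\le1$ if $\delta$ is small. For $T-\delta<r<T$,
\[
q(T)=q(r)+\phi(r)p(r)+\int_r^T\phi u\,ds+\int_r^T\phi\,d\beta^H .
\]
Suppose that an admissible control makes $q(T)$ deterministic. Then the sum of the two integrals is $\F_r$-measurable. Since $\ell$ decreases, $\int_r^T\phi\,ds\le\ell(r)\phi(r)$. Lemma \ref{lem1} and the Cauchy--Schwarz inequality give
\[
\|\phi1_{[r,T]}\|_\HH^2\le C_H\,\E\Big(\int_r^T\phi u\,ds\Big)^2\le C_H\,\ell(r)\phi(r)\,\E\int_r^T\phi u^2\,ds .
\]
For $r$ near $T$ we have $\ell(r)\le(T-r)/2$, and hence $\phi\ge\exp(-2^{1+a})\phi(r)$ on $[r,r+\ell(r)]$. The kernel in \eqref{iso} is positive, so the left side is at least $c\,\phi(r)^2\ell(r)^{2H}$ with $c>0$. As $1/(\phi\ell)=(1/\phi)'$, we obtain
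\[
\ell(r)^{2H-2}\le C\,(1/\phi)'(r)\,\E\int_r^T\phi u^2\,ds .
\]
By Fubini's theorem, the integral of the right side over $r$ near $T$ is at most $C\,\E\int_0^Tu^2ds<\infty$. The left side is not integrable near $T$, because $(1+a)(2-2H)>1$. This contradiction shows that no point of $\R^2$ is reachable by an admissible control.

\end{document}
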